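\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nav}[1]{\|#1\|_{\mathrm{av}}}

\begin{document}

\begin{frontmatter}

\title{Near-optimal admission control in heavy traffic for many-class matching systems with a common reneging rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study admission control in a matching system in which every match takes one impatient agent from each of $K$ classes. Arrivals are Poisson, patience times are exponential with a common rate, and the long-run average of linear holding and rejection costs is to be minimized. We pass to heavy traffic and then let $K$ grow, assuming that the classes have comparable parameters and that rejection is cheaper than abandonment. The normalized optimal cost is of order $\sqrt{\log K}$. We prove that it is attained, up to an additive error $K^{-\kappa+o(1)}$, by a policy that never looks at a queue: each class is regulated by its own leaky bucket, with thresholds that minimize an explicit function. The exponent $\kappa\in(\sqrt2-1,1)$ is explicit and exact, since a policy that pools the information of all classes does gain this much. In contrast, for every $\gamma>0$ and all large $K$, every choice of fixed buffer capacities loses at least $K^{-\gamma}$.
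\end{abstract}

\end{frontmatter}

\section{Introduction}

An assembled product needs one part of each kind, and a team needs one member with each skill. In the multi-class matching system of Xie \cite{xie}, which descends from the assembly-like queue of Harrison \cite{harrison}, agents of $K$ classes arrive at random, wait in separate queues and may abandon. A match leaves as soon as every class is represented. One missing class therefore holds up all the others, and an operator may prefer to turn an arrival away rather than let it wait and perish. Xie and Figueroa-L\'opez \cite{xf} regulate this system by giving each queue a finite buffer, and they study its diffusion approximation. The question behind their model is how arrivals ought to be regulated, and whether buffers are the right instrument.

For $K=2$ the state is one-dimensional. Liu and Weerasinghe \cite{lw} solved the corresponding diffusion control problem for a discounted linear cost and showed that fixed buffers are asymptotically optimal. For $K\ge3$ the heavy-traffic problem is a singular control problem in dimension $K-1$, in which all queues are coupled through the one that happens to be empty. We know of no solution for any such $K$.

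In this article we solve the long-run average problem up to an error that is polynomially small in $K$. We assume Poisson arrivals, exponential patience with a common rate, linear costs under which rejection is cheaper than abandonment, and comparable, but not necessarily equal, classes. The heavy-traffic limit is taken before $K\to\infty$. There are three conclusions.
First, a nearly optimal policy ignores the queues altogether. Each class keeps an exponentially discounted count of its own past admissions and rejects arrivals while this count exceeds a threshold. The limiting cost is an explicit function of the thresholds.
Second, the gap between the best such policy and the best non-anticipating policy is exactly $K^{-\kappa+o(1)}$, where $\kappa\in(\sqrt2-1,1)$ depends on a single cost ratio. This is also the order of the total value of sharing information between classes.
Third, fixed buffers do not achieve any polynomially small gap, however they are sized. Thus the form of policy that is optimal for two classes is strictly suboptimal for many.

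The proof starts from a change of variables that turns the queues into $K$ Ornstein--Uhlenbeck particles, which the controller may push upward and which interact only through the cost of their maximum. We expand the cost of an arbitrary control around independent reflected particles. The linear term is small but does not vanish, because the controller can partly forecast the maximum. The main step is a coercivity inequality for the remainder (Proposition~\ref{prop:coercive}). It shows that the competition between the two highest particles controls the mean square displacement of all the particles.

Control of matching systems has been studied from several directions. Plambeck and Ward \cite{pw} and Gurvich and Ward \cite{gw} obtain asymptotically optimal policies for high-volume assemble-to-order and matching systems. Recently, Nguyen, Bu\v{s}i\'c and Meyn \cite{nbm} obtained bounded regret in heavy traffic on general graphs with a single bottleneck, and He, Wei and Xu \cite{hwx} bounded the loss of longest-queue policies in large markets with abandonment. These results are asymptotic in the load or the volume of a given network. For high-dimensional Brownian control problems arising from bipartite matching, Ata and Xu \cite{ax} give a numerical method.

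Closest to our regime is the work of Meijer, Schol, van Jaarsveld, Vlasiou and Zwart \cite{meijer}. They use extreme-value theory to choose capacities and base-stock levels in assembly systems with many components, and their cost also involves a maximum of reflected diffusions. They optimize the parameters of a given policy, whereas our task is a comparison with all dynamic policies. Tang and Tsai \cite{tt} prove leading-order optimality in a different control problem for many Brownian particles, and Cannerozzi \cite{can} treats stationary mean-field singular control of an Ornstein--Uhlenbeck process. Our regulator is the exponentially weighted variant \cite{rathgeb} of the leaky bucket of communication networks \cite{turner}. Verifying a singular control through a first-order condition is also a known idea; see Bank and Riedel \cite{br}.

Section~\ref{sec:model} describes the model and the policies. Section~\ref{sec:framework} states the assumptions and reduces the problem to a Brownian control problem; this reduction does not use the limit theorem of \cite{xf}. Section~\ref{sec:analysis} states and proves the main results.

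\textbf{Notation.} For $y\in\R^K$ we write $|y|=\max_i|y_i|$ and $\max y=\max_iy_i$. For a process $X$, let $\nav X=\limsup_{T\to\infty}T^{-1}\int_0^T\E|X(t)|\,dt$. The standard normal density and tail are $\varphi$ and $\bar\Phi$, and $\psi(x)=\int_x^\infty\bar\Phi=\varphi(x)-x\bar\Phi(x)$. The letters $c,C$ denote positive constants. We write $x\lesssim y$ if $x\le K^{o(1)}y$ as $K\to\infty$, and call a quantity \emph{negligible} if it is $O(K^{-m})$ for every $m$. All such estimates are uniform in classes, times and controls.

\section{Basic Model}
\label{sec:model}

There are $K\ge2$ classes, and the system starts empty. Class $i$ arrives according to a Poisson process $A_i$, and these processes are independent. An admitted agent abandons if it is still unmatched after an independent exponential time. The mean of this time is the same for all classes, and we take it as the unit of time. Let $L_i$, $G_i$ and $R$ count rejections, abandonments and matches. The queue lengths satisfy
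\begin{equation}\label{eq:Q}
Q_i(t)=A_i(t)-L_i(t)-G_i(t)-R(t),\qquad \min_iQ_i(t)=0,
\end{equation}
and $G_i(t)-\int_0^tQ_i(s)\,ds$ is a martingale.

A \emph{policy} admits or rejects each arrival, using the history of the whole system and independent randomization. It is \emph{local} if its decisions on class $i$ use only the past of $A_i$ and the randomization. Two families will be compared.
\begin{itemize}
\item A \emph{buffer policy}, as in \cite{xf}, has capacities $b_i\in\{1,2,\dots,\infty\}$. It rejects an arrival of class $i$ at time $t$ exactly when $Q_i(t-)\ge b_i$.
\item A \emph{leaky-bucket policy} keeps a counter $H_i$ for each class. The counter rises by one at each admission of class $i$ and otherwise decays according to $\dot H_i=-H_i$. An arrival is rejected exactly when $H_i(t-)$ exceeds a threshold, which is also the initial value of $H_i$. This policy is local.
\end{itemize}
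A waiting agent of class $i$ costs $c_i$ per unit time, and a rejection costs $p_i$. An abandonment penalty can be included in $c_i$, because $\E G_i(t)=\E\int_0^tQ_i(s)\,ds$.

\section{Asymptotic Framework}
\label{sec:framework}

Consider a sequence of such systems indexed by $n$.

\textbf{Assumption 1} (Heavy traffic). The rate of $A^n_i$ is $\lambda_i^n=2n+\beta_i\sqrt n$, where $\beta_i\in\R$.

\textbf{Assumption 2} (Costs). We have $0<p_i<c_i$ and $\sum_ic_i=1$. We put $w_i=c_i-p_i$ and $r_K=\sum_iw_i\in(0,1)$.

\textbf{Assumption 3} (Comparable classes). The parameters may depend on $K$. For some constant $C_0$ we have $|\beta_i|\le C_0$ and $C_0^{-1}\le Kw_i\le C_0$, and $r_K\to r\in(0,1)$ as $K\to\infty$.

The factor $2$ and the condition $\sum_ic_i=1$ are normalizations. The inequality $p_i<c_i$ says that rejecting an agent is cheaper than admitting one who will never be matched. Assumption 3 is used only in Section~\ref{sec:analysis}. The scaled cost of a policy $\pi$ and the optimal cost are
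\begin{gather*}
J^n(\pi)=\limsup_{T\to\infty}\frac1{T\sqrt n}\sum_i\E\Big[c_i\int_0^TQ_i^n(t)\,dt+p_iL_i^n(T)\Big],\\
V_K^n=\inf_\pi J^n(\pi).
\end{gather*}
Let $V_K^{n,\mathrm{loc}}$ and $V_K^{n,\mathrm{buf}}$ be the infima over local policies and over buffer policies. For $a\in\R^K$, let $\pi^n_a$ be the leaky-bucket policy with thresholds $2n-a_i\sqrt n$.

Put $\hat A_i^n(t)=(A_i^n(t)-\lambda_i^nt)/\sqrt n$ and define $Y^n=Z^n+P^n+N^n$, where
\begin{align*}
Z_i^n(t)&=-\int_0^te^{-(t-s)}\big(d\hat A_i^n(s)+\beta_i\,ds\big),\\
P_i^n(t)&=n^{-1/2}\int_0^te^{-(t-s)}\,dL_i^n(s),\\
N_i^n(t)&=n^{-1/2}\int_0^te^{-(t-s)}\big(dG_i^n(s)-Q_i^n(s)\,ds\big).
\end{align*}
By \eqref{eq:Q}, the process $x=Q_i^n/\sqrt n+Y_i^n$ starts at $0$ and solves $dx=(2\sqrt n-x)\,dt-dR^n/\sqrt n$. Hence it does not depend on $i$. Since some queue is empty,
\begin{equation}\label{eq:QY}
Q_i^n/\sqrt n=\max Y^n-Y_i^n .
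\end{equation}
Moreover, $L_i^n(T)/\sqrt n=P_i^n(T)+\int_0^TP_i^n$, and $\E P_i^n(T)$ is bounded in $T$. As $\E[Z_i^n(t)+N_i^n(t)]\to-\beta_i$, we obtain
\begin{equation}\label{eq:Psi}
\begin{gathered}
J^n(\pi)=\limsup_{T\to\infty}\frac1T\int_0^T\E\Psi(Y^n(t))\,dt,\\
\Psi(y)=\max y-\sum_iw_iy_i+\sum_ip_i\beta_i .
\end{gathered}
\end{equation}
The function $\Psi$ is convex and $2$-Lipschitz.

We now define the Brownian control problem. Let $W$ be a two-sided $K$-dimensional Brownian motion, and let $(\F_t)_{t\in\R}$ be a filtration satisfying the usual conditions. The increments of $W$ before $t$ are required to be $\F_t$-measurable, and those after $t$ to be independent of $\F_t$. Let
\[
Z_i(t)=-\beta_i+\sqrt2\int_{-\infty}^te^{-(t-s)}\,dW_i(s).
\]
A \emph{control} is an adapted right-continuous process $P\ge0$ such that each $e^tP_i(t)$ is nondecreasing. Its rejection measures are $dL_i=e^{-t}d(e^tP_i)$ and its state is $Y=Z+P$. Its cost $J(P)$ is given by \eqref{eq:Psi} with $Y$ in place of $Y^n$. Let $V_K$ be the infimum of $J$ over all filtrations and controls.

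For $a\in\R^K$ and $s\le t$, put
\begin{equation}\label{eq:U}
X_i^s(t)=Z_i(t)+e^{-(t-s)}(a_i-Z_i(s)),\qquad U_i(t)=\sup_{s\le t}X_i^s(t).
\end{equation}
Thus $X_i^s$ is the uncontrolled process started from $a_i$ at time $s$. By Skorokhod's formula, $U_i$ is the stationary Ornstein--Uhlenbeck process reflected upward at $a_i$. It is reversible, and its law is $\mathcal N(-\beta_i,1)$ conditioned on $[a_i,\infty)$. The reflected process started from $a_i$ at time $s$ is $U_i^s(t)=\sup_{s\le s'\le t}X_i^{s'}(t)\le U_i(t)$. The process $P^*=U-Z$ is a continuous control, and $dL_i^*$ is carried by $\{U_i=a_i\}$. Its cost is
\begin{equation}\label{eq:F}
F_K(a)=\E\max U(0)-\sum_iw_i\E U_i(0)+\sum_ip_i\beta_i ,
\end{equation}
which involves only $K$ independent truncated normal variables.

\begin{lemma}\label{lem:trunc}
Let $z\ge1$, $\Lambda_0=6z/(1-r_K)$ and $\Lambda=\lceil z\rceil\Lambda_0$. For every control $P$ there is a control $P'$ such that $P_i'$ is a function of $P_i$, $P_i'\le P_i\wedge\Lambda$, $P_i'=P_i$ whenever $P_i'<\Lambda_0$, and
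\[
J(P')\le J(P)+4z2^{-z}+2\E\big[|Z(0)|;\,|Z(0)|>z\big].
\]
\end{lemma}

\begin{proof}
Let $m=\lceil z\rceil$, $\nu_k=2^k/(2^{m+1}-2)$ and $P_i'=\sum_{k=1}^m\nu_k(P_i\wedge k\Lambda_0)$. Only the cost bound needs proof. Fix a time at which $|Z|\le z$, and put $x_k=|P|-k\Lambda_0$. If $x_k\le0$, cutting $P$ at level $k\Lambda_0$ changes nothing. If $x_k>0$, the cut lowers $\sum_iw_iY_i$ by at most $r_Kx_k$ and lowers $\max Y$ by at least $x_k-2z$. It therefore raises $\Psi$ by at most $2z-(1-r_K)x_k$.

This bound is at most $2z$ for the largest $k$ with $x_k>0$, and at most $-4z$ for all smaller $k$. Since $\nu_{k-1}=\nu_k/2$, the $\nu$-average of the increases is at most $2z\nu_1\le4z2^{-z}$. If $|Z|>z$, the same computation bounds each increase by $2|Z|$. Convexity of $\Psi$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:ht}
Fix $K$, and let Assumptions 1--2 hold.
\begin{enumerate}
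\item[(a)] $J^n(\pi_a^n)\to F_K(a)$ for every $a\in\R^K$.
\item[(b)] Let the policies $\pi^n$ have bounded costs. The $n$th system can be coupled with $W$ and a control $\tilde P^n$ so that
\[
\nav{P^n-\tilde P^n}\to0,\qquad \Big\|\sup_{[\cdot,\cdot+1]}|Z^n+N^n-Z|\Big\|_{\mathrm{av}}\to0 .
\]
In particular, $J^n(\pi^n)-J(\tilde P^n)\to0$. If $\pi^n$ is local, then $(W_i,\tilde P_i^n)$ is independent of $(W_j)_{j\ne i}$.
\item[(c)] $V_K^n\to V_K$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Step 1: the abandonment noise.} We have
\[
\E N_i^n(t)^2=n^{-1}\int_0^te^{-2(t-s)}\E Q_i^n(s)\,ds .
\]
Since $\E Q_i^n\le\lambda_i^n$, this is bounded. Then \eqref{eq:QY} gives $\E Q_i^n\le C\sqrt n(1+\E|P^n|)$. Substituting this back and using Doob's inequality shows that $\nav{\sup_{[\cdot,\cdot+1]}|N^n|}\to0$ whenever $\nav{P^n}$ is bounded. Note that $\nav{P^n}\le J^n(\pi^n)/\min_ip_i$.

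\textit{Step 2: proof of (a).} The process $U_i^n=(2n-H_i^n)/\sqrt n$ equals $a_ie^{-t}+Z_i^n+P_i^n$. For large $n$ it never falls below $a_i-n^{-1/2}$, and it is at most $a_i$ at time $0$ and at rejection times. For $s\le t$,
\[
U_i^n(t)-Z_i^n(t)\ge e^{-(t-s)}\big(U_i^n(s)-Z_i^n(s)\big),
\]
with equality when $s$ is the last rejection time, or $s=0$ if there is none. Hence $U_i^n(t)$ is within $n^{-1/2}$ of $\sup_{0\le s\le t}\{Z_i^n(t)+e^{-(t-s)}(a_i-Z_i^n(s))\}$. These suprema are independent. By time reversal, the $i$th has the law of
\[
\sup_{0\le u\le t}\Big\{a_ie^{-u}-\int_0^ue^{-s}\big(d\hat A_i^n(s)+\beta_i\,ds\big)\Big\}.
\]
By Doob's inequality this is bounded in $L^2$, and restricting it to $u\le u_0$ changes it by $O(e^{-u_0})$ in $L^2$, uniformly in $n$ and $t$. Let $t\to\infty$ and then $n\to\infty$. The functional central limit theorem gives convergence in law to $U_i(0)$. Now \eqref{eq:Psi} and Step 1 give (a).

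\textit{Step 3: proof of (b).} Cut time into blocks of length $\Delta$. On one block, the increment processes of $-\hat A_i^n$ and $\sqrt2W_i$ can be coupled with uniform distance tending to zero in $L^1$. Sample $W_i$ on each block from its conditional law given the arrivals of class $i$ on that block, using fresh randomness, and sample $W$ independently on negative times. Integration by parts on each block gives $\nav{\sup_{[\cdot,\cdot+1]}|Z^n-Z|}\to0$. This remains true if $\Delta=\Delta_n\to0$ slowly enough, and we also require $\Delta_n\sqrt n\to\infty$.

For $k\Delta\le t<(k+1)\Delta$ and $k\ge0$, let $\tilde P^n(t)=e^{-(t-k\Delta)}P^n(k\Delta)$, and let $\F_t$ be generated by the increments of $W$ up to $t$ and the queueing history up to $k\Delta$. Put $\tilde P^n=0$ on negative times. Since the blocks are independent, this defines a control, and $\nav{P^n-\tilde P^n}=O(\Delta)$. The independence statement follows from the construction.

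\textit{Step 4: proof of (c).} Parts (a) and (b) give $\liminf_nV_K^n\ge V_K$. For the converse, by Lemma~\ref{lem:trunc} with $z\to\infty$, it suffices to imitate a bounded control $P$. Replacing $P(t)$ by $e^{-(t-k\Delta)}P(k\Delta)$ on block $k$ changes the cost by $O(\Delta)$. Next replace $P(k\Delta)$ by $\bar P^k=\E[P(k\Delta)\mid W]$. This depends only on $W$ up to time $k\Delta$, and by Jensen's inequality the cost does not rise.

The controller of the $n$th system can generate $W$ on completed blocks as in Step 3. In block $k$, let it reject the first $\lfloor\sqrt n(\bar P^k_i-e^{-\Delta}\bar P^{k-1}_i)\rfloor$ arrivals of class $i$, or all of them if there are fewer. This number is $O(\sqrt n)=o(n\Delta)$, so a shortage has probability at most $e^{-cn\Delta}$. In the seminorm $\nav\cdot$, rounding changes the control by $O(1/(\Delta\sqrt n))$, and the delay within blocks changes it by $O(\Delta)$. Step 1 now gives $\limsup_nV_K^n\le J(P)$.
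\end{proof}

\section{Asymptotic analysis}
\label{sec:analysis}

For $0<\rho<1$, define
\begin{equation}\label{eq:kappa}
\begin{gathered}
I_1(\rho)=\frac{(\rho-r)^2}{(1-r^2)(1-\rho^2)},\qquad I_2(\rho)=\frac{1-\rho^2}{(1-r^2)(1+\rho^2)},\\
\kappa=\kappa(r)=\min_{0<\rho<1}\{2I_1(\rho)+I_2(\rho)\}.
\end{gathered}
\end{equation}
Since $I_1(r)=0$, $I_1(1-)=\infty$ and $I_2$ decreases, the minimum is attained in $[r,1)$, and $\kappa\le I_2(r)=1/(1+r^2)<1$. Remark~\ref{rem:kappa} shows that $\kappa>\sqrt2-1$.

\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold. The function $F_K$ in \eqref{eq:F} attains its minimum $F_K^*$. Let $a$ be any minimizer. Then, as $K\to\infty$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\big(J^n(\pi_a^n)-V_K^n\big)=F_K^*-V_K=K^{-\kappa(r)+o(1)} .
\end{equation}
Moreover, $V_K\sim\sqrt{2(1-r^2)\log K}$, and $a_i\sim r\sqrt{2\log K/(1-r^2)}$ uniformly in $i$. Finally, $F_K^*-\liminf_nV_K^{n,\mathrm{loc}}$ is nonnegative and negligible.
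\end{theorem}

\begin{theorem}\label{thm:buffer}
Let Assumptions 1--3 hold. For every $\gamma>0$ and all sufficiently large $K$,
\[
\liminf_{n\to\infty}\big(V_K^{n,\mathrm{buf}}-V_K^n\big)\ge K^{-\gamma}.
\]
Consequently, for all large $K$ and all $n\ge n_0(K)$, the leaky-bucket policy of Theorem~\ref{thm:main} is strictly cheaper than every buffer policy.
\end{theorem}

Throughout the proofs $K$ is large, and
\[
\ell=\sqrt{2\log K},\quad q=\frac{\ell}{\sqrt{1-r^2}},\quad \tau=\log\frac1r,\quad x_0=\frac1{\log K},\quad h=x_0^2 .
\]
It helps to keep in mind that the highest particle sits near $q$, and that it left its barrier about $\tau$ time units earlier. We use Lemma~\ref{lem:trunc} with $z=\log^2K$. Its error is then negligible, and $\Lambda$ is of order $\log^4K$.

\subsection{The thresholds and the reflected particles}

Write $\psi_i(x)=\psi(x+\beta_i)$. For $|x|\le C\ell$, both $\bar\Phi(x)$ and $\psi(x)$ equal $K^{-(x^+/\ell)^2+o(1)}$.

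\begin{lemma}\label{lem:thr}
The minimum of $F_K$ is attained. Every minimizer satisfies
\begin{equation}\label{eq:foc}
\E\,\psi_i\Big(a_i\vee\max_{j\ne i}U_j\Big)=w_i\,\psi_i(a_i),\qquad i=1,\dots,K,
\end{equation}
and $a_i=rq+o(\ell)$ uniformly in $i$. Also, $\E\max U=q+o(\ell)$ and $F_K^*=(1-r^2)q+o(\ell)$.
\end{lemma}

\begin{proof}
For Lipschitz $g$ we have $\partial_{a_i}\E g(U_i)=(\varphi/\bar\Phi)(a_i+\beta_i)\,\E[g(U_i)-g(a_i)]$. For $x\ge a_i$ we have $\E(U_i-x)^+=\psi_i(x)/\bar\Phi(a_i+\beta_i)$. Hence $\partial_{a_i}F_K$ is a positive multiple of the left side of \eqref{eq:foc} minus the right side. The left side is bounded uniformly in $a$, because $U_j\ge Z_j$, whereas $\psi(-\infty)=\infty$. So the derivative is negative when $a_i$ is sufficiently negative. Since also $F_K(a)\ge(1-r_K)\max a-C_0$, the minimum is attained, and \eqref{eq:foc} holds there.

Taking all thresholds equal to $rq$ gives $F_K^*\le(1-r^2)q+o(\ell)$. Thus a minimizer has $\bar a:=\max_ia_i^+\le C\ell$. Define $q'$ by $\sum_j\PP(U_j>q')=1$. Then $(1-o(1))\ell\le q'\le C\ell$.

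We claim that $q'\ge\bar a+\theta\ell$ for a small fixed $\theta>0$. This is clear if $\bar a=0$. Otherwise take $i$ with $a_i=\bar a$. If the claim failed, the probabilities $\PP(U_j>\bar a+\theta\ell)$ would each be $o(1)$ and have sum at most $1$. Then $\PP(\max U\le\bar a+\theta\ell)\ge1/3$, and \eqref{eq:foc} would give $w_i\gtrsim K^{-C\theta}$. For small $\theta$ this contradicts Assumption 3.

For $\bar a\le x\le C\ell$, comparing Gaussian tails gives
\[
\sum_j\PP(U_j>x)=K^{(q'^2-x^2)/\ell^2+o(1)} .
\]
So for each fixed $\theta'>0$, the variable $\max_{j\ne i}U_j$ is below $q'-\theta'\ell$ with negligible probability and above $q'+\theta'\ell$ with probability $o(1)$. Also $\E\max U=q'+o(\ell)$. The left side of \eqref{eq:foc} is therefore $K^{-y^2+o(1)}$, where $y=q'/\ell$. It follows that $(a_i^+/\ell)^2=y^2-1+o(1)$. As $\E U_i=a_i^++O(1)$,
\[
F_K^*/\ell=y-r\sqrt{(y^2-1)^+}+o(1).
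\]
On $y\ge1$, the function on the right has its unique minimum $\sqrt{1-r^2}$ at $y=q/\ell$. The upper bound on $F_K^*$ forces $q'=q+o(\ell)$, and the remaining assertions follow.
\end{proof}

Fix a minimizer $a$ from now on. For $a_i\le x\le C\ell$, the tail and the density of $U_i$ at $x$ both equal $K^{-1-(x^2-q^2)/\ell^2+o(1)}$. We can therefore choose $\varepsilon=\varepsilon_K\to0$ so slowly that $K^\varepsilon\ge\log^2K$ and the levels $q_\pm=q\pm\varepsilon\ell$ satisfy
\begin{equation}\label{eq:qpm}
K^{-1+\varepsilon}\le\PP(U_i>q_-)\lesssim K^{-1},\qquad \PP(U_i>q_+)\le K^{-1-\varepsilon}.
\end{equation}
In particular, $\PP(\max_{j\ne i}U_j\le q_-)$ is negligible.

\begin{lemma}\label{lem:one}
Let $\mathsf p_u(x,y)$ be the transition density of $Z_i$, and write $\rho=e^{-u}$.
\begin{enumerate}
\item[(a)] Let $0<u\le\tau+h$, $a_i\le a'\le a_i+1$, $x>a'$ and $y\ge q_-$. The density with which $U_i$ moves from $x$ to $y$ in time $u$ without hitting $a'$ is at least $\frac12\min(x-a',1)\,\mathsf p_u(x,y)$. If also $u\ge\tau$, $x\le q_+$ and $y\le q_++2$, then $\mathsf p_u(x,y)\gtrsim K^{-1}$.
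\item[(b)] For all $u>0$, $\E\big[\PP(U_i(u)>q_-\mid\F_0)^2\big]\lesssim K^{-1-\min(I_2(\rho),1)}$.
\item[(c)] For $x\ge q_-$, the variable $T_i(x)=\inf\{u>0:X_i^{-u}(0)>x\}$ has a density $f_i(u,x)$ on $(0,\infty)$, and
\[
f_i(u,x)\lesssim K^{-1-\min(I_1(\rho),1)},\qquad\int_0^\infty e^{-u}f_i(u,x)\,du=\frac{\psi_i(x)}{\psi_i(a_i)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Below, $\tilde W$ denotes a standard Brownian motion. We use the identity
\begin{equation}\label{eq:I1}
\frac{(1-r\rho)^2q^2}{(1-\rho^2)\ell^2}=1+I_1(\rho).
\end{equation}

(a) Until it hits $a'$, the process $U_i(s)+\beta_i$ can be written as $e^{-s}(x+\beta_i+\tilde W(v))$, where $v=e^{2s}-1$. Since $\sqrt{1+v}\le1+v/2$, the level $a'$ is avoided if $x+\beta_i+\tilde W(v)$ stays above the line $(a'+\beta_i)(1+v/2)$. Given the endpoint, this has probability
\[
1-\exp\Big(-\frac{(x-a')\,[\,y+\beta_i-(a'+\beta_i)\cosh u\,]}{\sinh u}\Big).
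\]
The square bracket is at least $c\ell$, because $r\cosh\tau<1$. This proves the first claim. The second follows from the Gaussian form of $\mathsf p_u$, since $\rho=r+o(1)$ and $|y-\rho x|\le(1-r^2)q+o(\ell)$.

(b) By reversibility, the left side equals $\PP(U_i(0)>q_-,\,U_i(2u)>q_-)$. Paths that touch $a_i$ during $[0,2u]$ contribute at most $\PP(U_i>q_-)^2\lesssim K^{-2}$, by the strong Markov property and the inequality $U_i^s\le U_i$. The other paths contribute at most
\[
\frac{\PP(Z_i(0)+Z_i(2u)>2q_-)}{\bar\Phi(a_i+\beta_i)}\le\frac{e^{-(q_-+\beta_i)^2/(1+\rho^2)}}{\bar\Phi(a_i+\beta_i)}=K^{-1-I_2(\rho)+o(1)} .
\]

(c) With $v=1-e^{-2u}$ we have $X_i^{-u}(0)+\beta_i=(a_i+\beta_i)\sqrt{1-v}+\tilde W(v)$. On this clock, $T_i(x)$ is the passage time of $\tilde W$ over the increasing curve $k(v)=x+\beta_i-(a_i+\beta_i)\sqrt{1-v}$. If this passage occurs in $(v,v']$, then so does the first passage over the constant level $k(v)$. The passage time therefore has a density, which is at most $k(v)(2\pi v^3)^{-1/2}e^{-k(v)^2/2v}$. As $dv/du\le2$ and $k\ge1$, we get $f_i(u,x)\le y^{3/2}e^{-y/2}$ with $y=k(v)^2/v$. By \eqref{eq:I1}, $y\ge(1-o(1))(1+I_1(\rho))\ell^2$, which gives the bound.

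The Laplace transform is an instance of Siegmund's duality \cite{siegmund}. The process $\hat X(u)=e^u(x+\beta_i-\tilde W(1-e^{-2u}))$ has generator $g\mapsto g''+xg'$, and $T_i(x)$ is its passage time below $a_i+\beta_i$. Since $\psi''+x\psi'=\psi$, the process $e^{-u}\psi(\hat X(u))$ stopped at this time is a bounded martingale.
\end{proof}

\subsection{Expansion of the cost}

Fix a free ultrafilter on the positive integers. For a process with $\sup_t\E|X(t)|<\infty$, let $\av X$ be the limit along it of $T^{-1}\int_0^T\E X(t)\,dt$. This average is linear, positive and invariant under time shifts. We have $\av{\Psi(Y)}\le J(P)$, with equality when $Y$ is stationary.

Let $P$ be a control with $P_i\le\Lambda+2P_i^*$, and put $D=P-P^*=Y-U$. The variable $P_i^*(t)=U_i(t)-Z_i(t)$ has Gaussian tails beyond $C\ell$. The event that $|P^*|>\Lambda$ at a given time thus contributes negligibly to all expectations below, and we discard it without further comment. Define
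\[
M_i(t)=q_-\vee\max_{j\ne i}U_j(t),\qquad S_i(t)=\sup\{s\le t:X_i^s(t)>M_i(t)\}.
\]
We say that $i$ \emph{leads} at time $t$ if $U_i(t)>M_i(t)$, or equivalently if $S_i(t)>-\infty$. At most one particle leads, and the probability that none does is negligible. The time $S_i(t)$ is the last time at which the leader could have been reset to its barrier and still have led. Put
\begin{align}
\Theta(t)&=\sum_i\one_{\{i\text{ leads at }t\}}\Big[\max Y(t)-Y_i(t)+\int_{[S_i(t),t]}e^{-(t-s)}\,dL_i(s)\Big],\label{eq:Theta}\\
\eta_i(s)&=\int_0^\infty e^{-u}\,\E\big[f_i(u,M_i(s+u))\mid\F_s\big]\,du-w_i .\notag
\end{align}
Clearly $\Theta\ge0$. The variable $\eta_i(s)$ is a function of $(U_j(s))_{j\ne i}$, and it does not depend on the control.

\begin{lemma}\label{lem:exp}
Up to a negligible error,
\begin{equation}\label{eq:expand}
\av{\Psi(Y)}-F_K^*=\av\Theta+\sum_i\av{\eta_iD_i}.
\end{equation}
Moreover, $\E\eta_i$ is negligible and $\E\eta_i^2\lesssim K^{-2-\kappa}$.
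\end{lemma}

\begin{proof}
Suppose that $i$ leads at $t$, and write $S=S_i(t)$. The times in $(S,t]$ do not contribute to the supremum in \eqref{eq:U}. Hence $e^sP_i^*(s)=\sup_{s'\le s}e^{s'}(a_i-Z_i(s'))$ is constant on $[S,t]$, and
\begin{equation}\label{eq:path}
\max Y(t)-\max U(t)=\Theta(t)+e^{-(t-S)}D_i(S-).
\end{equation}
For $s<s'\le t$, the event $\{s<S_i(t)\le s'\}$ is determined by $M_i(t)$ and the increments of $W_i$ after $s$. These increments are independent of $\F_s$ and $(W_j)_{j\neq i}$ jointly. So, for bounded $\F_s$-measurable $\zeta$,
\[
\E[\zeta;\,s<S_i(t)\le s']=\int_{t-s'}^{t-s}\E[\zeta f_i(u,M_i(t))]\,du .
\]
A monotone class argument extends this to predictable processes, and gives
\[
\E\big[e^{-(t-S)}D_i(S-);\,S>-\infty\big]=\int_0^\infty e^{-u}\,\E\big[D_i(t-u)f_i(u,M_i(t))\big]\,du .
\]
Condition on $\F_{t-u}$ and average over $t$. The last expectation is bounded, so shifting $t$ by $u$ changes its average over $[0,T]$ by $O(u/T)$. The right side therefore has average $\av{(\eta_i+w_i)D_i}$. Together with \eqref{eq:path} and the definition of $\Psi$, this proves \eqref{eq:expand}.

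By Lemma~\ref{lem:one}(c), $\E\eta_i=\E\psi_i(M_i)/\psi_i(a_i)-w_i$. By \eqref{eq:foc}, its modulus is at most $\PP(\max_{j\ne i}U_j\le q_-)$, which is negligible.

For the variance we use the Efron--Stein inequality \cite[Theorem 3.1]{blm}: if $\Xi$ is a square-integrable function of independent variables and $\Xi_k$ does not depend on the $k$th of them, then $\operatorname{Var}\Xi\le\sum_k\E(\Xi-\Xi_k)^2$. Take $\Xi=\E[f_i(u,M_i(u))\mid\F_0]$, and obtain $\Xi_k$ by omitting particle $k$ from $M_i(u)$. The omission matters only if $U_k(u)>q_-$, so
\[
|\Xi-\Xi_k|\le\sup_{x\ge q_-}f_i(u,x)\;\PP(U_k(u)>q_-\mid\F_0).
\]
By Lemma~\ref{lem:one}(b), (c) and the inequality $\kappa<1$,
\[
\operatorname{Var}\Xi\lesssim K^{-2-2\min(I_1,1)-\min(I_2,1)}\le K^{-2-\kappa}
\]
uniformly in $u$. Minkowski's inequality completes the proof.
\end{proof}

\subsection{Coercivity}

\begin{proposition}\label{prop:coercive}
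For every control with $|P|\le\Lambda$,
\[
\mathcal D:=\frac1K\sum_i\av{D_i^2}\ \lesssim\ \mathcal E:=\av\Theta+K^{-\kappa}.
\]
\end{proposition}

\begin{proof}
We first record two facts. From \eqref{eq:U} we have $U_i(t)-X_i^s(t)\ge e^{-(t-s)}(U_i(s)-a_i)$ for all $s\le t$. Consequently,
\begin{equation}\label{eq:close}
0<U_i(t)-M_i(t)\le e^{-(t-s)}\min_{[s,t]}(U_i-a_i)\quad\Longrightarrow\quad S_i(t)\le s .
\end{equation}
Next, let $\mathcal G(s)$ be the event that $\sum_k\PP(U_k(s+\tau)>q_+\mid\F_s)\le1/2$. This sum has independent terms. Its mean is $o(1)$ by \eqref{eq:qpm}, and its variance is $\lesssim K^{-I_2(r)}\le K^{-\kappa}$ by Lemma~\ref{lem:one}(b). Hence
\begin{equation}\label{eq:good}
\PP(\mathcal G(s)^c)\lesssim K^{-\kappa}.
\end{equation}
Write $\chi_i=\one_{\{U_i\ge a_i+x_0\}}$.

\textit{Step 1: particles away from their barriers have nearly equal displacements.} Fix $s$ and $i\ne j$. Put $t=s+\tau$, $\Delta_{ij}=(D_j(s)-D_i(s))^+$ and $\omega=\frac r2\min(\Delta_{ij},x_0)$. Let $E_{ij}$ be the event that
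\begin{itemize}
\item $U_i-a_i$ and $U_j-a_j$ stay above $x_0/2$ on $[s,t]$;
\item $q_+<U_j(t)\le q_++1$ and $0<U_i(t)-U_j(t)\le\omega$;
\item $U_k(t)\le q_+$ for all other $k$.
\end{itemize}
These events are disjoint. On $E_{ij}$, particle $i$ leads, $S_i(t)\le s$ by \eqref{eq:close}, and neither $L_i^*$ nor $L_j^*$ increases on $[s,t]$. Whatever the controller does after time $s$, \eqref{eq:Theta} then gives
\[
\Theta(t)\ge U_j(t)+rD_j(s)-U_i(t)-rD_i(s)\ge r\Delta_{ij}/2 .
\]
Given $\F_s$, the processes $U_k$ evolve independently. Suppose that $\mathcal G(s)$ holds, that $\chi_i(s)=\chi_j(s)=1$, and that $U_i(s),U_j(s)\le q_+$. Then Lemma~\ref{lem:one}(a) gives $\PP(E_{ij}\mid\F_s)\gtrsim K^{-2}\omega$. As $\Delta_{ij}\le2\Lambda$, we have $\omega\gtrsim\Delta_{ij}$. By \eqref{eq:qpm} and \eqref{eq:good}, the event that $\mathcal G(s)$ fails or that $U_i(s)\vee U_j(s)>q_+$ contributes $\lesssim K^{-\kappa}$ to $\E\Delta_{ij}^2$. Summing over pairs and averaging over $s$, we obtain
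\begin{equation}\label{eq:s1}
K^{-2}\sum_{i,j}\av{\chi_i\chi_j(D_i-D_j)^2}\lesssim\mathcal E .
\end{equation}

\textit{Step 2: pushing above the barrier is costly.} Let
\[
B_i(s)=\int_{(s,s+h]}(U_i-a_i)^2\,\one_{\{U_i\le a_i+1\}}\,dL_i ,
\]
so that $B_i(s)\le e^hP_i(s+h)\le2\Lambda$. Put $t=s+h+\tau$. For $s'\in(s,s+h]$ with $x=U_i(s')-a_i\in(0,1]$, let $E(s')$ be the event that $U_i-a_i\ge x/2$ on $[s',t]$ and $0<U_i(t)-M_i(t)\le rx/4$. For other $s'$, let $E(s')$ be empty. By \eqref{eq:close}, the $i$th term $\Theta_i(t)$ of \eqref{eq:Theta} is at least $\frac r2\int\one_{E(s')}\,dL_i(s')$.

Enlarge the filtration by the entire paths of the $W_j$, $j\ne i$. Then $U_i$ is still strong Markov, $L_i$ is still adapted, and $M_i(t)$ is known in advance. On $\{M_i(t)\le q_+\}$, Lemma~\ref{lem:one}(a) shows that the conditional probability of $E(s')$ at time $s'$ is $\gtrsim K^{-1}x^2$. Take the optional projection, and then condition on the original $\F_{s+h}$. This gives
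\[
\E\Theta_i(t)\gtrsim K^{-1}\E[B_i(s);\,M_i(t)\le q_+]\ge(2K)^{-1}\E[B_i(s);\,\mathcal G(s+h)].
\]
With \eqref{eq:good}, we conclude that
\begin{equation}\label{eq:s2}
K^{-1}\sum_i\av{B_i}\lesssim\mathcal E .
\end{equation}

\textit{Step 3: the common displacement is small.} Let $\bar D=\sum_i\chi_iD_i/\sum_i\chi_i$, with $0/0=0$. Let $\mathcal S(s)$ be the set of $i$ for which $U_i-a_i\in[x_0,1]$ throughout $[s,s+h]$. In probability, $U_i(s)-a_i$ is of order $1/\ell\gg x_0$, and it moves by $O(x_0)$ in time $h$. So each $i$ belongs to $\mathcal S(s)$ with probability $1-o(1)$, independently of the others. Outside a negligible event, $\mathcal S(s)$ thus has at least $K/2$ elements. Since
\[
2\Big(\sum_i\chi_i\Big)\sum_i\chi_i(D_i-\bar D)^2=\sum_{i,j}\chi_i\chi_j(D_i-D_j)^2,
\]
\eqref{eq:s1} implies
\begin{equation}\label{eq:s3}
K^{-1}\sum_i\av{\chi_i(D_i-\bar D)^2}\lesssim\mathcal E .
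\end{equation}
For $i\in\mathcal S(s)$ we have $0\le D_i(s+h)-e^{-h}D_i(s)\le x_0^{-2}B_i(s)$. Hence
\[
|\bar D(s+h)-e^{-h}\bar D(s)|\le|D_i-\bar D|(s+h)+|D_i-\bar D|(s)+x_0^{-2}B_i(s).
\]
Square this and average over $i\in\mathcal S(s)$. By \eqref{eq:s2}, \eqref{eq:s3} and $B_i^2\le2\Lambda B_i$, we get $\av{(\bar D(\cdot+h)-e^{-h}\bar D)^2}\lesssim\mathcal E$. Shift invariance and the triangle inequality now give $(1-e^{-h})^2\av{\bar D^2}\lesssim\mathcal E$. Using \eqref{eq:s3} once more,
\begin{equation}\label{eq:s4}
K^{-1}\sum_i\av{\chi_iD_i^2}\lesssim\mathcal E .
\end{equation}

\textit{Step 4: the layer near the barrier.} Fix a smooth function $g_0$ with $0\le g_0(x)\le x^2$, equal to $x^2$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $g(y)=x_0^2g_0((y-a_i)/x_0)$ and $\tilde g(y)=g''(y)-(y+\beta_i)g'(y)-2g(y)$. Since $\ell x_0\to0$, we have $\tilde g\ge1$ on $[a_i,a_i+x_0]$ and $|\tilde g|\le C$ on $[a_i,\infty)$. Now $dD_i=-D_i\,dt+dL_i-dL_i^*$ and $g(a_i)=g'(a_i)=0$. By It\^o's formula, up to a martingale term,
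\[
d\big(g(U_i)D_i^2\big)=\tilde g(U_i)D_i^2\,dt+g(U_i)\big(D_i(t)+D_i(t-)\big)\,dL_i .
\]
The left side has time average zero. On $(s,s+h]$, both $D_i(t)$ and $D_i(t-)$ are at least $-e^hP_i^*(s+h)$. Therefore
\[
\av{(1-\chi_i)D_i^2}\le C\av{\chi_iD_i^2}+4h^{-1}\av{P_i^*(\cdot+h)B_i}.
\]
Sum over $i$ and apply \eqref{eq:s2} and \eqref{eq:s4}.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first equality in \eqref{eq:main} is Proposition~\ref{prop:ht}. Once the second is proved, the asymptotics of $V_K$ and $a_i$ follow from Lemma~\ref{lem:thr}.

\textit{Step 1: no control gains more than $K^{-\kappa+o(1)}$.} Let $|P|\le\Lambda$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:exp} and Proposition~\ref{prop:coercive},
\[
\sum_i|\av{\eta_iD_i}|\lesssim K^{-\kappa/2}\mathcal D^{1/2}\lesssim K^{-\kappa/2}\mathcal E^{1/2}.
\]
The left side is thus at most $\mathcal E/2+K^{-\kappa+o(1)}$, and \eqref{eq:expand} gives
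\begin{equation}\label{eq:lower}
J(P)\ge\av{\Psi(Y)}\ge F_K^*+\tfrac12\av\Theta-K^{-\kappa+o(1)} .
\end{equation}
By Lemma~\ref{lem:trunc}, $V_K\ge F_K^*-K^{-\kappa+o(1)}$.

\textit{Step 2: local policies.} Suppose that $(W_i,P_i)$ is independent of $(W_j)_{j\ne i}$ for each $i$. Truncation preserves this property. Then $\av{\eta_iD_i}=\av{D_i}\E\eta_i$ is negligible, so \eqref{eq:expand} gives $J(P)\ge F_K^*$ up to a negligible error. Proposition~\ref{prop:ht}(a), (b) now prove the last assertion of the theorem.

\textit{Step 3: a signal that a controller can use.} Define
\[
\xi_i(s)=\int_0^\infty e^{-u}\,\E[\eta_i(s+u)\mid\F_s]\,du .
\]
This is a function of $(U_j(s))_{j\ne i}$. Since $\int_0^uf_i(u',x)\,du'=\PP(U_i^0(u)>x)$,
\[
\xi_i(0)=\int_0^\infty e^{-u}\,\PP\big(U_i^0(u)>M_i(u)\mid\F_0\big)\,du-w_i .
\]
In particular, $|\xi_i|\le1$. We claim that
\begin{equation}\label{eq:signal}
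\E|\xi_i|\gtrsim K^{-1-\kappa/2}.
\end{equation}

Let $\rho\in[r,1)$ attain the minimum in \eqref{eq:kappa}. Put $u_*=\log(1/\rho)\in(0,\tau]$, $x_*=2\rho q/(1+\rho^2)\in(rq,q)$, and
\[
\alpha=\frac{(1-\rho^2)^2}{(1-r^2)(1+\rho^2)^2},\qquad\alpha'=\frac{1-\rho^2}{(1-r^2)(1+\rho^2)^2}.
\]
Then $\alpha>0$, $\alpha'<1$ and $2\alpha'-\alpha=I_2(\rho)$. Also $\mu_k:=\PP(U_k>x_*)=K^{-1+\alpha+o(1)}$. Consider the centered count
\[
\Sigma=\sum_{k\ne i}\big(\one_{\{U_k(0)>x_*\}}-\mu_k\big).
\]
By Bernstein's inequality, $|\Sigma|\lesssim K^{\alpha/2}$ outside a negligible event. Let $M_{ik}$ be $M_i$ with particle $k$ omitted, and let
\[
\delta_k(u,y)=\PP(U_k(u)\ge y\mid U_k(0)>x_*)-\PP(U_k(u)\ge y).
\]
This is nonnegative, because the reflected process is monotone in its starting point. By independence,
\[
-\E[\xi_i(0)\Sigma]=\sum_{k\ne i}\mu_k\int_0^\infty e^{-u}\,\E\big[\delta_k(u,U_i^0(u));\,U_i^0(u)>M_{ik}(u)\big]\,du .
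\]

Keep only $u\in[u_*,u_*+h]$ and the event $M_{ik}(u)\le q_+<U_i^0(u)\le q_++1$. We have $\PP(M_{ik}(u)\le q_+)\to1$. With probability at least $c$, $U_i^0(h)-a_i$ lies in $[x_0,1]$. Applying Lemma~\ref{lem:one}(a) and \eqref{eq:I1} from time $h$ on, we get
\[
\PP\big(q_+<U_i^0(u)\le q_++1\big)\gtrsim K^{-1-I_1(\rho)} .
\]
The unreflected process started at $x_*$ exceeds $q_++1$ at time $u$ with probability $K^{-\alpha'+o(1)}$. As $\alpha'<1$, it follows that $\delta_k(u,y)\gtrsim K^{-\alpha'}$ for $q_+\le y\le q_++1$. Altogether, $-\E[\xi_i(0)\Sigma]\gtrsim K^{\alpha-1-I_1(\rho)-\alpha'}$. The bound on $|\Sigma|$ gives $\E|\xi_i|\gtrsim K^{-1-I_1(\rho)-I_2(\rho)/2}$, which is \eqref{eq:signal}.

\textit{Step 4: a control that gains $K^{-\kappa-o(1)}$.} For $0<\theta<1$, define a stationary control by
\[
P_i(t)=\int_{-\infty}^te^{-(t-s)}\big(1-\theta\operatorname{sgn}\xi_i(s)\big)\,dL_i^*(s).
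\]
Then $|D_i|\le\theta P_i^*$. The measure $dL_i^*$ is independent of $(\eta_i,\xi_i)$, and its intensity is $\E P_i^*\ge1$. Hence
\[
\av{\eta_iD_i}=-\theta\,\E P_i^*\int_0^\infty e^{-u}\,\E[\eta_i(u)\operatorname{sgn}\xi_i(0)]\,du\le-\theta\,\E|\xi_i| .
\]
The integral in \eqref{eq:Theta} vanishes, because $L_i$ increases only when $L_i^*$ does. So $\Theta\le2\theta\Lambda$, and $\Theta=0$ unless $M_i<U_i\le M_i+2\theta\Lambda$ for some $i$. The density of $U_i$ above $q_-$ is $\lesssim K^{-1}$, so this event has probability $\lesssim\theta$. By \eqref{eq:expand} and \eqref{eq:signal}, up to a negligible error,
\[
J(P)-F_K^*\le K^{o(1)}\theta^2-K^{-\kappa/2-o(1)}\theta .
\]
Taking $\theta=K^{-\kappa/2-\epsilon}$ with an arbitrary fixed $\epsilon>0$ proves that $F_K^*-V_K\ge K^{-\kappa-o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:buffer}]
The idea is that a nearly optimal buffer must be large enough to accommodate rare high values of the maximum, and is then too large to reject anyone at ordinary times.

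We may assume that $\gamma<\kappa$. Suppose that the inequality fails for infinitely many $K$. For each of them there are arbitrarily large $n$ and buffer policies with cost below $V_K+K^{-\gamma}$. Choose $n$ so large that both errors in Proposition~\ref{prop:ht}(b) are at most $K^{-2}$. Let $P$ be the truncation of $\tilde P^n$, and let $Y$, $D$ and $\Theta$ refer to $P$. Then $J(P)\le F_K^*+2K^{-\gamma}$. By \eqref{eq:lower} and Proposition~\ref{prop:coercive}, $\mathcal D\lesssim K^{-\gamma}$. Fix a class $i$ with $\av{D_i^2}\le\mathcal D$.

Call $\av{\one_E}$ the \emph{frequency} of a family of events $E(s)$. Outside events of frequency $O(K^{-2})$,
\begin{equation}\label{eq:transfer}
Y_j^n\ge Y_j-1\ \text{ for all }j,\qquad Y_j^n\le Y_j+1\ \text{ whenever }Y_j\le2q .
\end{equation}
Indeed, truncation only lowers the control, and it leaves coordinate $j$ unchanged if $Y_j\le2q$ and $|Z|\le\log^2K$.

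\textit{Step 1: the buffer is large.} Fix $\theta\in(0,1)$. With frequency $1-o(1)$, we have $U_i(s+\tau)\le a_i+1$, and at least $K/2$ classes $j\ne i$ satisfy $U_j(s)-a_j\in[x_0,1]$ and $D_j(s)\ge-1$. Condition on $\F_s$ and $W_i$. By Lemma~\ref{lem:one}(a), each such $U_j$ has probability at least $K^{-1-C\theta}$ of avoiding its barrier and exceeding $q+4\theta\ell$ at time $s+\tau$. These events are independent, and on each of them $D_j(s+\tau)\ge rD_j(s)\ge-1$. Hence
\[
\{\max Y\ge q+4\theta\ell-1,\ U_i\le a_i+1\}
\]
has frequency at least $cK^{-C\theta}$. Choose $\theta$ with $C\theta<\gamma/2$. The event $|D_i|>1$ has frequency $\lesssim K^{-\gamma}$. So by \eqref{eq:QY} and \eqref{eq:transfer}, $Q_i^n/\sqrt n$ reaches $q-a_i+4\theta\ell-5$ with positive probability. Therefore
\begin{equation}\label{eq:bigbuffer}
b_i/\sqrt n\ge q-a_i+3\theta\ell .
\end{equation}

\textit{Step 2: the buffer is too large.} By Lemma~\ref{lem:thr},
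\[
\av{\max Y}=\av{\Psi(Y)}-F_K^*+\E\max U+\sum_jw_j\av{D_j}\le q+o(\ell).
\]
Since $\max Y\ge Z_1$, Markov's inequality shows that $\{\max Y\le q+\theta\ell\}$ has frequency bounded away from zero. Let $h'=\ell^{-1/2}$. The following properties hold with frequency $1-o(1)$.
\begin{itemize}
\item At times $s$ and $s+h'$, both $|P_i^n-a_i|$ and $|Z_i^n+N_i^n|$ are at most $\ell^{1/4}$. This follows from \eqref{eq:transfer} and the coupling, because $U_i-a_i$, $D_i$ and $Z_i$ are of order at most one.
\item On $[s,s+h']$, all coordinates of $Z^n+N^n$ are bounded by $2\ell$ and oscillate by at most $C\ell\sqrt{h'}=o(\ell)$. This follows from the coupling and a Gaussian union bound.
\end{itemize}
Thus, for some $s$, with positive probability these properties hold together with $\max Y^n(s+h')\le q+\theta\ell+1$. On that event $|P^n(s+h')|=O(\ell)$, and for $t\in[s,s+h']$,
\[
e^{-h'}P^n(s)\le P^n(t)\le e^{h'}P^n(s+h').
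\]
It follows that $\max Y^n(t)\le q+\theta\ell+o(\ell)$ and $Y_i^n(t)\ge a_i-o(\ell)$ throughout the interval. By \eqref{eq:QY} and \eqref{eq:bigbuffer}, the buffer of class $i$ is never full during it. No agent of class $i$ is rejected, so
\[
P_i^n(s+h')=e^{-h'}P_i^n(s)\le a_i-c\,\ell^{1/2}.
\]
This contradicts $|P_i^n(s+h')-a_i|\le\ell^{1/4}$. The last assertion of the theorem follows by taking $\gamma<\kappa$ and using \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:kappa}
For $r\le\rho<1$, put $t=(1-\rho^2)/(1-r^2)\in(0,1]$. Then
\[
2I_1(\rho)+I_2(\rho)=\frac{2(1-t)^2}{(\rho+r)^2t}+\frac t{1+\rho^2}>t-1+\frac1{2t}\ge\sqrt2-1 .
\]
Thus $\sqrt2-1<\kappa(r)\le1/(1+r^2)$, and the gap in \eqref{eq:main} is $O(K^{-0.414})$ for every $r$. Taking $t=1/\sqrt2$ shows that $\kappa(r)\to\sqrt2-1$ as $r\to1$, that is, as rejection becomes cheap.
\end{remark}

\begin{example}
Let $\beta_i=0$, $c_i=1/K$ and $p_i=(1-r)/K$. Minimize $F_K$ over vectors whose entries all equal a number $a$. By symmetry, a minimizer satisfies \eqref{eq:foc}, which becomes the single equation
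\[
K\int_a^\infty\bar\Phi(x)\Big(1-\frac{\bar\Phi(x)}{\bar\Phi(a)}\Big)^{K-1}dx=r\int_a^\infty\bar\Phi(x)\,dx .
\]
The proofs used minimality only through \eqref{eq:foc} and the comparison with the thresholds $rq$, so they apply to this choice. Its optimality gap is therefore $K^{-\kappa(r)+o(1)}$. If a rejection costs half as much as an admitted agent who is never matched, then $r=1/2$ and $\kappa\approx0.645$.
\end{example}

We close with three comments on the scope of the results.
First, the common reneging rate is what makes the representation \eqref{eq:QY} possible. The class-dependent rates allowed in \cite{xie,xf} are not covered, and we do not claim that leaky buckets retain a polynomially small gap in that case.
Second, the limit $n\to\infty$ is taken before $K\to\infty$, and the factors $K^{o(1)}$ are not quantified. The theorems therefore do not say at which $K$ leaky buckets overtake buffers.
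Third, Theorem~\ref{thm:buffer} excludes a polynomially small gap for buffers. It does not determine the order of their gap, and it is compatible with buffers being optimal to leading order.

\end{document}
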